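\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}

\title{A Simple Proof of Robust Adaptive Consensus for Linear Multi-agent Systems with Directed Leader-Follower Graphs and Bounded Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the robust adaptive consensus theorem of Lv, Li, Duan and Feng for identical linear agents with bounded unmatched disturbances, on a directed graph having a spanning tree rooted at the leader. A short, self-contained proof is given that the consensus error and the coupling weights are uniformly ultimately bounded. The proof shows that a weighted Euclidean norm of the feedback gains satisfies a scalar linear differential inequality. This yields an explicit bound with an exponential transient, and allows any design parameter $\varepsilon>0$ in the underlying matrix inequality in place of $\varepsilon>1$. The disturbance-free consensus theorem follows from the same computation. A separate example shows that the residual set displayed in the original arXiv proof is too small in general; the bound obtained here replaces it.
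\end{abstract}

\section{Introduction}

A consensus protocol is called fully distributed if each agent can design and run it without global knowledge of the communication graph. Static protocols for general linear agents, such as that of \cite{LDCH}, do not have this property, because their coupling weight is selected from the Laplacian spectrum. Adaptive weights remove this dependence. They were used for undirected graphs in \cite{LRLX}, for directed leader-follower graphs in \cite{LWDR}, and for directed graphs with matched disturbances in \cite{LD}.

Lv, Li, Duan and Feng \cite{LLDF} introduced a feedback gain of the form $d_i+\rho_i$, where $d_i$ is an adaptive weight and $\rho_i$ is a quadratic form in the local consensus error. Their main result, Theorem 2 of \cite{LLDF}, concerns bounded unmatched disturbances and graphs having a spanning tree rooted at the leader. It states that, with leakage in the adaptive law and a design based on a linear matrix inequality (LMI), the error and the weights are uniformly ultimately bounded. All statements, equation numbers and comparisons concerning \cite{LLDF} refer to its arXiv version.

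The Lyapunov function in \cite{LLDF} contains the squares $(d_i-\alpha)^2$, where $\alpha$ is a sufficiently large ideal weight. These terms produce cubic expressions when combined with the leakage. The disturbance term is split into three parts, one of which needs a further quartic estimate. The closest related work is \cite{LLDC}, which uses a tidier function of the same type, again with a large $\alpha$. Ideal weights remain in later analyses of formation control \cite{TVF} and stochastic consensus \cite{HZH}. Bounded disturbances are also treated in \cite{SSN}, for different protocols.

In this paper we prove the theorem without an ideal weight. The total gain $k_i=d_i+\rho_i$ dominates both quantities to be bounded, so we estimate only the vector $k=[k_1,\dots,k_N]^T$. An elementary graph inequality and three completions of a square give
\[
\frac{d}{dt}\|k\|_g\le-\delta\|k\|_g+\text{constant}
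\]
for a weighted Euclidean norm $\|\cdot\|_g$ and some $\delta>0$, and the theorem follows by integration. The cubic and quartic estimates disappear. We also need no Laplacian eigenvalues, no theory of $M$-matrices, and no general ultimate boundedness theorem.

Section 2 proves the graph inequality. Section 3 contains the basic computation and applies it to agents without disturbances. Section 4 proves the main theorem, using only Lemmas \ref{lem:graph} and \ref{lem:gain}. Section 5, on which the proofs do not depend, explains why the residual set has to differ from the one in \cite{LLDF}. Section 6 gives a summary.

\section{Mathematical Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. Inequalities between vectors are entrywise, and those between symmetric matrices are in the sense of quadratic forms. Disturbances are measurable, and differential relations hold almost everywhere. Solutions are \emph{uniformly ultimately bounded} if they exist for all future times and remain in a fixed ball after a delay that depends only on a bound for the initial state. Our hypotheses are invariant under time shifts, so the initial time is taken to be $0$.

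The directed graph $\mathcal G$ has nodes $0,\dots,N$. Node $0$ is the leader and receives no information. Set $a_{ij}>0$ if $j\ne i$ is a neighbor of $i$, meaning that there is an edge from $j$ to $i$, and $a_{ij}=0$ otherwise. The follower block $L_1=[l_{ij}]\in\mathbf R^{N\times N}$ of the Laplacian is defined by
\begin{equation}\label{lap}
\sum_{j=1}^N l_{ij}z_j=\sum_{j=0}^N a_{ij}(z_i-z_j),\qquad\text{where } z_0=0 .
\end{equation}

\begin{assumption}\label{as:tree}
Every follower can be reached from the leader along a directed path; equivalently, $\mathcal G$ has a spanning tree rooted at the leader.
\end{assumption}

The weights in the next lemma come from \cite[Lemma 4]{LWDR}. We include a direct proof by the standard minimum principle.

\begin{lemma}\label{lem:graph}
Under Assumption \ref{as:tree}, $L_1$ is nonsingular, the entries $g_i$ of $g^T=\mathbf 1^TL_1^{-1}$ are positive, and all $z_1,\dots,z_N\in\mathbf R^p$ satisfy
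\begin{equation}\label{graph}
2\sum_{i,j=1}^N g_il_{ij}z_i^Tz_j\ge\sum_{i=1}^N\|z_i\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $L_1v\ge0$ and put $v_0=0$. If $v$ has a negative minimum at node $i$, then by \eqref{lap} every neighbor of $i$ attains the same minimum. Following a path back to the leader gives $v_0<0$, which is false. Hence $L_1v\ge0$ implies $v\ge0$. Applied to $\pm v\in\ker L_1$, this shows that $L_1$ is nonsingular. It also shows that the columns of $L_1^{-1}$ are nonnegative, so their sums $g_i$ are positive.

Now multiply $2z_i^T(z_i-z_j)\ge\|z_i\|^2-\|z_j\|^2$ by $g_ia_{ij}$ and sum over $i\ge1$, $j\ge0$. By \eqref{lap}, the left side of \eqref{graph} is at least $\sum_{i,j\ge1}g_il_{ij}\|z_j\|^2=\sum_j\|z_j\|^2$.
\end{proof}

For $v\in\mathbf R^N$, let $\|v\|_g=(\sum_i g_iv_i^2)^{1/2}$. From now on, sums without limits run over $1,\dots,N$.

\section{Distributed Adaptive Consensus Protocol Analysis}

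We begin with the agents
\begin{equation}\label{agents}
\dot x_i=Ax_i+Bu_i,\qquad i=0,\dots,N,
\end{equation}
with $x_i\in\mathbf R^n$, $u_i\in\mathbf R^p$ and $u_0=0$. The consensus error $\xi=[\xi_1^T,\dots,\xi_N^T]^T$ is given by
\[
\xi_i=\sum_{j=0}^Na_{ij}(x_i-x_j)=\sum_j l_{ij}(x_j-x_0).
\]
Since $L_1$ is nonsingular, $\xi\to0$ exactly when $x_i-x_0\to0$ for all $i$. The first protocol of \cite{LLDF} is
\begin{equation}\label{prot1}
u_i=(c_i+\rho_i)K\xi_i,\qquad \dot c_i=\xi_i^T\Gamma\xi_i,\qquad c_i(0)\ge0,
\end{equation}
where, for a matrix $Q>0$,
\begin{equation}\label{design}
K=-B^TQ^{-1},\qquad \Gamma=K^TK,\qquad \rho_i=\xi_i^TQ^{-1}\xi_i .
\end{equation}
The closed loop is the case $d_i=c_i$, $w_i=0$, $h_i=0$ of
\begin{equation}\label{loop}
\begin{aligned}
\dot\xi_i&=A\xi_i+B\sum_j l_{ij}u_j+w_i, &\qquad u_i&=k_iK\xi_i,\\
\dot d_i&=\|K\xi_i\|^2-h_i, & k_i&=d_i+\rho_i .
\end{aligned}
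\end{equation}
In Section 4, $w_i$ will be the disturbance and $h_i$ the leakage.

\begin{lemma}\label{lem:gain}
Let Assumption \ref{as:tree} hold, and let $Q>0$ and $\varepsilon>0$ satisfy
\begin{equation}\label{lmi}
AQ+QA^T+\varepsilon Q-2BB^T\le0 .
\end{equation}
Along any solution of \eqref{design}--\eqref{loop} with $k\ge0$, the function $V=\frac12\|k\|_g^2$ satisfies
\begin{equation}\label{key}
\dot V\le\sum_i g_ik_if_i+\frac94\sum_i g_i^2\|K\xi_i\|^2,
\end{equation}
where $f_i=-\varepsilon\rho_i+2\xi_i^TQ^{-1}w_i-h_i$.
\end{lemma}

\begin{proof}
Evaluating \eqref{lmi} on $Q^{-1}\xi_i$ gives $2\xi_i^TQ^{-1}A\xi_i\le-\varepsilon\rho_i+2\|K\xi_i\|^2$. Therefore
\[
\dot k_i=\dot d_i+2\xi_i^TQ^{-1}\dot\xi_i\le f_i+3\|K\xi_i\|^2-2(K\xi_i)^T\sum_j l_{ij}u_j .
\]
Multiply by $g_ik_i$, sum over $i$, and use \eqref{graph} with $z_i=u_i=k_iK\xi_i$:
\[
\dot V\le\sum_i g_ik_if_i+\sum_i(3g_ik_i-k_i^2)\|K\xi_i\|^2 .
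\]
Finally, $3g_ik_i-k_i^2\le\frac94g_i^2$.
\end{proof}

Theorem 1 of \cite{LLDF} is a first consequence.

\begin{theorem}\label{th:free}
Let Assumption \ref{as:tree} hold, and let $Q>0$ satisfy $AQ+QA^T-2BB^T<0$. For the agents \eqref{agents} under \eqref{prot1}--\eqref{design}, we have $x_i-x_0\to0$ for all $i$, and every $c_i$ has a finite limit.
\end{theorem}

\begin{proof}
The strict LMI implies \eqref{lmi} for some $\varepsilon>0$. Here $f_i=-\varepsilon\rho_i$, $k_i\ge\rho_i$, and $\int_0^t\|K\xi_i\|^2=c_i(t)-c_i(0)\le k_i(t)$. Integrating \eqref{key} gives
\[
\sum_i g_i\Big(\frac12k_i(t)^2-\frac94g_ik_i(t)\Big)+\varepsilon\int_0^t\sum_i g_i\rho_i^2\le V(0).
\]
Thus $k$ is bounded, and so are $\xi$ and the $c_i$. The solution therefore exists for all $t\ge0$, and the nondecreasing functions $c_i$ converge. Each $\rho_i^2$ is integrable and has a bounded derivative, so it tends to zero (Barbalat's lemma). Hence $\xi\to0$.
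\end{proof}

\begin{remark}
The Lyapunov function of \cite{LLDC} can be written as
\[
\frac12\sum_i g_i\big[(2d_i+\rho_i)\rho_i+(d_i-\alpha)^2\big]=V-\alpha\sum_i g_id_i+\text{constant}.
\]
So $V$ is its value at $\alpha=0$. The use of the multiplier $g_ik_i$ to turn the coupling into a quadratic form in the inputs is due to \cite{LLDF,LLDC}, following \cite{LWDR}, and the proof of Theorem \ref{th:free} is essentially a rearrangement of their argument. Those papers take $\alpha$ large in order to cancel the last sum in \eqref{key}. The main simplification here is that, in the presence of leakage, this sum need not be cancelled: it grows at most linearly in $k$, while the first sum supplies quadratic decay.
\end{remark}

\section{Distributed Robust Adaptive Consensus Protocol Analysis}

We now allow disturbances and a nonzero leader input:
\begin{equation}\label{agents2}
\dot x_i=Ax_i+Bu_i+\omega_i,\qquad i=0,\dots,N .
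\end{equation}

\begin{assumption}\label{as:dist}
For some constants $\upsilon_0,\dots,\upsilon_N$, the bounds $\|Bu_0+\omega_0\|\le\upsilon_0$ and $\|\omega_i\|\le\upsilon_i$, $i\ge1$, hold at all times.
\end{assumption}

The robust protocol of \cite{LLDF} is
\begin{equation}\label{prot2}
u_i=(d_i+\rho_i)K\xi_i,\qquad \dot d_i=-\varphi_i(d_i-1)^2+\xi_i^T\Gamma\xi_i,\qquad d_i(0)\ge1,
\end{equation}
with constants $\varphi_i>0$ and with $K,\Gamma,\rho_i$ as in \eqref{design}. The closed loop is \eqref{loop} with
\[
h_i=\varphi_i(d_i-1)^2,\qquad w_i=\sum_j l_{ij}(\omega_j-Bu_0-\omega_0).
\]
Define
\[
\nu_i=\frac{\sum_{j=0}^Na_{ij}(\upsilon_i+\upsilon_j)}{\sqrt{\lambda_{\min}(Q)}},\qquad
b=\lambda_{\max}(B^TQ^{-1}B),\qquad
\gamma=\Big(\sum_i g_i^{-1}\Big)^{1/2}.
\]
Then $\|Q^{-1/2}w_i\|\le\nu_i$ by \eqref{lap}, and $\|K\xi_i\|^2\le b\rho_i$ by \eqref{design}.

The main result below contains Theorem 2 of \cite{LLDF}, which assumes that $\varepsilon>1$ and that \eqref{lmi} is strict.

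\begin{theorem}\label{th:main}
Let Assumptions \ref{as:tree} and \ref{as:dist} hold, and let $Q>0$ satisfy \eqref{lmi} with $\varepsilon>0$. For the agents \eqref{agents2} under the protocol \eqref{prot2}, the error $\xi$ and the weights $d_i$ are uniformly ultimately bounded. More precisely, for every $\delta\in(0,\varepsilon)$ and all $t\ge0$,
\begin{equation}\label{bound}
\frac{\|\xi(t)\|^2}{\lambda_{\max}(Q)}+\sum_i d_i(t)\le\gamma\Big(e^{-\delta t}\|k(0)\|_g+\frac{\|\beta\|_g}{\delta}\Big)
\end{equation}
and $d_i(t)\ge1$, where
\[
\beta_i=\delta+\frac{\delta^2}{4\varphi_i}+\frac{\nu_i^2}{\varepsilon-\delta}+\frac94bg_i .
\]
\end{theorem}

\begin{proof}
Work on the maximal interval of existence. By \eqref{prot2}, the function $(d_i-1)\exp\int_0^t\varphi_i(d_i-1)$ is nondecreasing. Hence $d_i\ge1$, and so $k_i\ge1$ and $\|K\xi_i\|^2\le bk_i$. Completing two squares gives
\begin{align*}
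2\xi_i^TQ^{-1}w_i\le2\nu_i\sqrt{\rho_i}&\le(\varepsilon-\delta)\rho_i+\frac{\nu_i^2}{\varepsilon-\delta},\\
-\varphi_i(d_i-1)^2&\le-\delta(d_i-1)+\frac{\delta^2}{4\varphi_i}.
\end{align*}
Adding these yields $f_i+\frac94bg_i\le\beta_i-\delta k_i$. By \eqref{key} and the Cauchy--Schwarz inequality,
\[
\|k\|_g\,\frac{d}{dt}\|k\|_g=\dot V\le\sum_i g_ik_i(\beta_i-\delta k_i)\le\|k\|_g\big(\|\beta\|_g-\delta\|k\|_g\big).
\]
Divide by $\|k\|_g>0$ and integrate:
\[
\|k(t)\|_g\le e^{-\delta t}\|k(0)\|_g+\|\beta\|_g/\delta .
\]
The left side of \eqref{bound} is at most $\sum_ik_i\le\gamma\|k\|_g$, so \eqref{bound} holds. In particular, the solution is bounded and exists for all $t\ge0$. The constants in \eqref{bound} are the same for all admissible disturbances, which proves uniform ultimate boundedness.
\end{proof}

\begin{remark}
Since $\sum_id_i\ge N$, the estimate \eqref{bound} places $\xi(t)$ in the residual set
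\[
\mathcal D=\big\{\xi:\ \|\xi\|^2\le\gamma\lambda_{\max}(Q)\|\beta\|_g/\delta\big\}
\]
for all $t\ge\delta^{-1}\ln(\gamma\|k(0)\|_g/N)$. The radius of $\mathcal D$ grows at most linearly with the disturbance bounds. The range $0<\delta<\varepsilon$ includes all the rates $0<\delta\le\varepsilon-1$ considered in \cite{LLDF}.
\end{remark}

\begin{remark}
The LMI in Theorem \ref{th:free} is feasible if and only if $(A,B)$ is stabilizable \cite{LDCH}, and each of its solutions satisfies \eqref{lmi} for small $\varepsilon>0$. Stabilizability therefore suffices for the robust protocol as well, whereas the sufficient condition given in \cite{LLDF} is controllability. The proof also covers the linear leakage $h_i=\varphi_i(d_i-1)$: take in addition $\delta\le\min_i\varphi_i$, use $-h_i\le-\delta(d_i-1)$, and omit $\delta^2/(4\varphi_i)$ from $\beta_i$.
\end{remark}

\section{Example}

The proof of Theorem 2 in \cite{LLDF} ends by asserting that $\xi$ converges to a ball $D_1$, displayed there as (27). Its squared radius is a fixed multiple of a constant $\Pi$. Fix $Q$, the graph, and the auxiliary quantities $G$ and $\alpha$ of that proof, which are chosen from the graph alone. If $\varphi_i=\varphi$ and $\upsilon_i=\upsilon$, then
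\begin{equation}\label{pi}
\Pi=O\big(\delta^3/\varphi^2+\delta+\varphi+\upsilon^2/\varphi+\upsilon^2+\upsilon^4\big).
\end{equation}
The argument given there is that the Lyapunov function decreases while $\xi\notin D_1$. This does not prevent $\xi$ from leaving $D_1$ repeatedly, and we show that it can do so. The mechanism is the bursting known in adaptive control \cite{And,HC,Tsa}.

Take two followers with $a_{10}=a_{12}=a_{21}=1$ and $a_{20}=0$, and scalar agents with $A=3$, $B=2$, $Q=1$. Then \eqref{lmi} holds strictly for every $\varepsilon<2$. With $u_0=\omega_0=0$ and $\varphi_1=\varphi_2=\varphi$, the closed loop is
\begin{equation}\label{ex}
\begin{aligned}
\dot\xi&=\big(3I-4L_1\diag(k)\big)\xi+L_1\omega,&\qquad L_1&=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\\
\dot d_i&=4\xi_i^2-\varphi(d_i-1)^2,& k_i&=d_i+\xi_i^2,
\end{aligned}
\end{equation}
where $\omega=[\omega_1,\omega_2]^T$.

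\begin{proposition}\label{prop}
There is a constant $C$ such that, for every sufficiently small $\varphi>0$, the system \eqref{ex} has a disturbance with $\|\omega\|\le C\varphi$ and a solution with $d(0)=\mathbf 1$ for which $\limsup_{t\to\infty}\|\xi(t)\|>1/10$.
\end{proposition}

\begin{proof}
Let $s=2\xi_1+3\xi_2$, and consider the compact set
\[
\mathcal S=\{(\xi,d):\ \xi\ge0,\ s=2/5,\ 1\le d_i\le5/4\}.
\]
On $\mathcal S$ we have $\|\xi\|\ge2/(5\sqrt{13})>1/10$. We construct a solution that visits $\mathcal S$ at arbitrarily late times. In the first two steps $\omega=0$. The quadrant $\xi\ge0$ is then invariant, since $3I-4L_1\diag(k)$ has positive off-diagonal entries.

\emph{Growth.} Suppose that $\xi(0)\ge0$, $0<s(0)<2/5$ and $1\le d_i(0)\le1.04$. As long as both $k_i\le5/4$,
\[
\dot s=3s-4(k_1\xi_1+k_2\xi_2)\ge s/2,\qquad \dot d_i\le4\xi_i^2\le s^2\le\tfrac{d}{dt}s^2 .
\]
Hence $k_i\le1.04+\frac54s^2\le1.24$ while $s\le2/5$, and the solution reaches $\mathcal S$.

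\emph{Decay.} Start in $\mathcal S$, and first let $\varphi=0$. By Theorem \ref{th:free}, $\xi\to0$ and $d$ increases to a finite limit $d^*$, so $\int_0^\infty\|\xi\|^2<\infty$. The $2\times2$ matrix $M=3I-4L_1\diag(d^*)$ has positive off-diagonal entries. Its eigenvalues are therefore real, and the larger one, $\sigma$, has a positive left eigenvector $v$. Also $\sigma<3$, because $L_1\diag(d^*)$ has positive trace and determinant. From $4v^TL_1\diag(d^*)=(3-\sigma)v^T$ we get
\[
v^T\dot\xi=\sigma v^T\xi+(3-\sigma)\sum_i\frac{d_i^*-k_i}{d_i^*}v_i\xi_i\ge\big(\sigma-(3-\sigma)\|\xi\|^2\big)v^T\xi .
\]
If $\sigma\ge0$, then $v^T\xi$ stays bounded away from zero, contrary to $\xi\to0$. Thus $M$ is Hurwitz.

A quadratic Lyapunov function for $M$ now gives a neighborhood of $(0,d^*)$ and positive constants $C_1,C_2,\mu$, all independent of $\varphi$, such that
\[
\|\xi(t)\|\le C_1e^{-\mu t}\|\xi(0)\|,\qquad \|d(t)-d(0)\|\le C_2\big(\|\xi(0)\|^2+\varphi t\big)
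\]
while a solution stays in that neighborhood. A solution starting close enough to $(0,d^*)$ therefore stays there for a time at least of order $1/\varphi$. For small $\varphi$, it reaches $\|\xi\|\le\varphi$ within that time. Continuous dependence on the initial state and on $\varphi$, together with a finite cover of $\mathcal S$, gives a constant $C_0$ with the following property: for all small $\varphi>0$, every solution starting in $\mathcal S$ reaches a state with $\|\xi\|\le\varphi$ and $\|d\|\le C_0$.

\emph{Reset.} From such a state, choose $\omega$ to move $\xi$ to $0$ at constant velocity in unit time. Set $\omega=0$ and wait until the leakage has brought both $d_i$ below $1.02$. Then move $\xi$ to $\varphi\mathbf 1$ at constant velocity in unit time. Since $L_1$ is invertible and $k$ is bounded independently of $\varphi$ during these moves, they require only $\|\omega\|\le C\varphi$. For small $\varphi$ the resulting state satisfies the hypotheses of the growth step.

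Start from $(\xi,d)=(\varphi\mathbf 1,\mathbf 1)$ and repeat the three steps. Each cycle visits $\mathcal S$ and lasts at least two time units.
\end{proof}

Now take $\varepsilon=1+\varphi$, so that every $\delta$ allowed in \cite{LLDF} is at most $\varphi$, and take $\upsilon=C\varphi$. By \eqref{pi}, the radius of $D_1$ is $O(\sqrt\varphi)$. For small $\varphi$, the solution in Proposition \ref{prop} thus does not converge to $D_1$.

The ultimate boundedness asserted in \cite{LLDF} is unaffected. Inequality (26) of that paper gives the ultimate bound $\Pi/\delta$ for its Lyapunov function. Like \eqref{bound}, that bound does not vanish with the disturbances and the leakage. We do not claim that either of the two is always smaller.

\section{Conclusion}

For identical linear agents with bounded disturbances, on a graph having a spanning tree rooted at the leader, the robust consensus theorem of \cite{LLDF} follows from one linear differential inequality for a norm of the total gains. The argument needs no ideal coupling weight, applies whenever the design LMI holds with some $\varepsilon>0$, and gives an explicit residual set. The constants have not been optimized, and it would be interesting to determine the smallest possible residual set.

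\begin{thebibliography}{99}

\bibitem{LDCH}
Z. Li, Z. Duan, G. Chen, and L. Huang (2010). Consensus of multiagent systems and synchronization of complex networks: A unified viewpoint. \emph{IEEE Transactions on Circuits and Systems I} 57(1), 213--224.

\bibitem{LRLX}
Z. Li, W. Ren, X. Liu, and L. Xie (2013). Distributed consensus of linear multi-agent systems with adaptive dynamic protocols. \emph{Automatica} 49(7), 1986--1995.

\bibitem{LWDR}
Z. Li, G. Wen, Z. Duan, and W. Ren (2015). Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs. \emph{IEEE Transactions on Automatic Control} 60(4), 1152--1157. arXiv:1312.7377.

\bibitem{LD}
Z. Li and Z. Duan (2014). Distributed adaptive consensus protocols for linear multi-agent systems with directed graphs and external disturbances. arXiv:1410.7496.

\bibitem{LLDF}
Y. Lv, Z. Li, Z. Duan, and G. Feng (2015). Novel distributed robust adaptive consensus protocols for linear multi-agent systems with directed graphs and external disturbances. arXiv:1511.01331.

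\bibitem{LLDC}
Y. Lv, Z. Li, Z. Duan, and J. Chen (2015). Fully distributed adaptive output feedback protocols for linear multi-agent systems with directed graphs: A sequential observer design approach. arXiv:1511.01297.

\bibitem{TVF}
\emph{A unified framework of fully distributed adaptive output time-varying formation control for linear multi-agent systems: An observer viewpoint} (2018). arXiv:1803.08989.

\bibitem{HZH}
X. Hou, X. Zong, and Y. He (2026). Fully distributed consensus control for stochastic multi-agent systems under undirected and directed topologies. arXiv:2603.13862.

\bibitem{SSN}
A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh (2026). Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances. arXiv:2602.10523.

\bibitem{And}
B. D. O. Anderson (1985). Adaptive systems, lack of persistency of excitation and bursting phenomena. \emph{Automatica} 21(3), 247--258.

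\bibitem{HC}
L. Hsu and R. R. Costa (1987). Bursting phenomena in continuous-time adaptive systems with a $\sigma$-modification. \emph{IEEE Transactions on Automatic Control} 32(1), 84--86.

\bibitem{Tsa}
K. S. Tsakalis (1997). Bursting scenaria in adaptive algorithms: Performance limitations and some remedies. \emph{Kybernetika} 33(1), 17--40.

\end{thebibliography}

\end{document}
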